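# UNIFORM ROF ENERGY RATES FOR OVERLAPPING DUAL DDMS: A SHARP CONDITION ON THE PARTITION OF UNITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Tai, Wang and Yang proved that their overlapping domain decomposition methods (DDMs) for the dual Rudin–Osher–Fatemi (ROF) model have $L^2$ error $O(n^{-1/2})$. Their constant depends on the image only through the initial error. We ask whether such a uniform estimate holds for the ROF energy of the iterates, in the continuous planar model with exact local solvers. For tensor-product partitions of unity whose profile is convex near the subdomain boundary, it holds if and only if the square roots of the partition functions belong to $H^1$. The usual piecewise linear partition fails this test. For every $n$ there are an image and a starting field, with arbitrarily small duality gap, whose energy error is arbitrarily large in each of the first $n$ iterations. For an exponentially flat partition and a finite initial gap, the mean energy error over iterations $n,\dots,2n-1$ is $O(n^{-1}\log^{3/2}n)$. Among uniform estimates, this rate is optimal up to the logarithm, and the $L^2$ rate $n^{-1/2}$ is optimal.

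*Key words and phrases.* Total variation, subspace correction, partition of unity, duality gap, lower bounds.

## 1. INTRODUCTION

Given an image $g\in L^2(\Omega)$ on a rectangle $\Omega\subset\mathbb R^2$, the ROF model [14] selects the minimizer $u^*$ of
$$J(u)=\lambda\,TV(u)+\tfrac12\|u-g\|^2, \tag{1.1}$$
where $TV$ is the isotropic total variation and $\|\cdot\|$ is the $L^2$ norm. Dual methods, such as that of Chambolle [2], minimize
$$D(p)=\|g-\lambda\operatorname{div}p\|^2\quad\text{subject to } |p|\le1, \tag{1.2}$$
and return the images $u^n=g-\lambda\operatorname{div}p^n$.

The earlier work closest to ours falls into three groups.

- *Primal subspace corrections.* These decrease $J$ monotonically [5], but methods of this type need not reach the minimizer [8]. Convergent variants were derived by duality in [7, 8].
- *Dual subspace corrections.* Building on Tai [15], Chang, Tai, Wang and Yang [3] split the constraint in (1.2) with a partition of unity. They obtained the rates $O(1/n)$ for $D$ and $O(n^{-1/2})$ for $\|u^n-u^*\|$. Hilb and Langer [6] improved the constant and allowed inexact solvers and more general data terms. For discretized problems, Park [12] proved pseudo-linear convergence of a Schwarz method, and Lee and Park [9] accelerated a nonoverlapping one.
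- *Sharp abstract estimates.* Park [13] recently identified the worst-case contraction factor of successive subspace correction for composite quadratic problems. It concerns the functional being minimized, here $D$.

Estimates for $D$ and for the $L^2$ error do not control $J(u^n)$, since $TV$ is only lower semicontinuous in $L^2$. On a grid one may use an inverse inequality, at the cost of a constant that grows with the resolution. We know of no estimate in function space for $J(u^n)$, or for the duality gap, along the iterations of [3].

We show that such an estimate depends on how the partition functions $\theta_j$ vanish at the subdomain boundaries. The relevant quantity is $\int|\nabla\theta_j|^2/\theta_j$. When it is finite, the duality gap obeys a bound that depends on the data only through the initial gap. When it is infinite, for a tensor-product partition with convex profile near the boundary, no such bound exists at any iteration. For the piecewise linear partition used in [3], the integral diverges logarithmically.

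The difficulty in proving lower bounds is that the local minimizers are not unique, and their choice affects the later images. Our examples work for every choice. They are oscillating patterns at the threshold where the ROF model removes them, in the sense of Meyer [10]. The first is analyzed through a two-phase limit, in the spirit of double-porosity homogenization [1]. The second hides a long chain inside two subdomains, adapting the idea behind classical complexity bounds [11].

Section 2 recalls the algorithms. Section 3 states the results and proves the upper bound. Section 4 constructs the examples, and Section 5 concludes.

## 2. THE OVERLAPPING DOMAIN DECOMPOSITION ALGORITHMS

### 2.1. General setup

After dividing $g$ and $u$ by $\lambda$, we may assume $\lambda=1$. Put
$$K=\{p\in H_0(\operatorname{div};\Omega):|p|\le1\},\qquad TV(u)=\sup_{p\in K}\langle u,\operatorname{div}p\rangle .$$
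Let $p^*$ minimize $D$ over $K$. Then $u^*=g-\operatorname{div}p^*$ and $TV(u^*)=\langle u^*,\operatorname{div}p^*\rangle$. For $p\in K$, $u=g-\operatorname{div}p$ and $z\in L^2(\Omega)$, expanding the squares gives
$$\zeta(p):=D(p)-D(p^*)=\|u-u^*\|^2+2\langle u^*,\operatorname{div}(p^*-p)\rangle, \tag{2.1}$$
$$J(z)-J(u^*)+\tfrac12\zeta(p)=TV(z)-\langle z,\operatorname{div}p\rangle+\tfrac12\|z-u\|^2. \tag{2.2}$$
In particular, the duality gap is
$$G(p):=TV(u)-\langle u,\operatorname{div}p\rangle=J(u)-J(u^*)+\tfrac12\zeta(p).$$

A *partition* consists of $M\ge2$ nonnegative Lipschitz functions $\theta_1,\dots,\theta_M$ with sum one, one for each color. We set $K_j=\{q\in H_0(\operatorname{div};\Omega):|q|\le\theta_j\}$.

A *profile* is a Lipschitz function $\vartheta$ on $[0,\delta]$ that vanishes at $0$, is positive on $(0,\delta]$, is convex near $0$, and satisfies $\vartheta(t)+\vartheta(\delta-t)=1$. In the interior of each side of $\Omega$, mark finitely many disjoint closed intervals of length $\delta$, at least one in total. These are the overlaps. They define univariate partitions of unity in which one function rises as $\vartheta$ across each overlap while its neighbor falls as $1-\vartheta$. Form the tensor products, color them so that products of one color have disjoint supports, and add the products of each color. We call the result a *standard partition*. The partition in [3, Remark 4.1] is standard, with linear profile.

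### 2.2. Formulation of DDMs

Both algorithms of [3] start from $p^0\in K$ and have the form
$$\hat q_j^n\in\arg\min_{q\in K_j}D(p_j^n-\theta_jp^n+q),\qquad e_j^n=\hat q_j^n-\theta_jp^n,\qquad p^{n+1}=p^n+\alpha\sum_{j=1}^Me_j^n .$$

**Algorithm I (parallel).** Here $p_j^n=p^n$ and $0<\alpha\le1/M$.

**Algorithm II (successive).** Here $p_j^n=p^n+\alpha\sum_{i<j}e_i^n$ and $0<\alpha\le1$.

A *run* is any sequence produced in this way. Write $\zeta^n=\zeta(p^n)$, $G^n=G(p^n)$ and $\Delta^n=\zeta^n-\zeta^{n+1}$. We use the following result of [3, Theorem 3.1, (3.30) and Section 3.4]; see also [6]. Every run satisfies
$$\zeta^n\le C_*/n,\qquad n\ge1, \tag{2.3}$$
where $C_*$ depends only on $\Omega$, the partition, $\alpha$ and an upper bound for $\zeta^0$.

Within iteration $n$, define
$$z_j=g-\operatorname{div}p_j^n,\qquad v_j=-\operatorname{div}e_j^n,\qquad \hat u_j=z_j+v_j,\qquad \Delta_j=\|z_j\|^2-\|\hat u_j\|^2 .$$
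The local optimality condition is
$$\langle\hat u_j,\operatorname{div}(q-\hat q_j^n)\rangle\le0\qquad\text{for all } q\in K_j. \tag{2.4}$$
Taking $q=\theta_jp^n$, and using the convexity of $D$ for the last inequality, we get
$$\Delta_j=\|v_j\|^2+2\langle\hat u_j,\operatorname{div}e_j^n\rangle,\qquad \langle\hat u_j,\operatorname{div}e_j^n\rangle\ge0,\qquad \alpha\sum_j\Delta_j\le\Delta^n. \tag{2.5}$$

## 3. CONVERGENCE RATE ANALYSIS FOR THE ROF ENERGY

### 3.1. Main results

All statements apply to both algorithms and to every admissible $\alpha$.

**Theorem 3.1.** *Consider a standard partition with $\int_0^\delta\vartheta'^2/\vartheta=\infty$, for example the piecewise linear one. For every $n\ge1$ and $L\ge1$ there are $g\in L^\infty(\Omega)$ and $p^0\in K$ with $G^0\le1/L$ such that every run satisfies*
$$J(u^k)-J(u^*)\ge L,\qquad 1\le k\le n .$$

For the converse, let $P_j=\{\theta_j>0\}$ and define
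$$\omega(s)=s+\sum_{j=1}^M\ \inf_{A\subset P_j}\left\{s\left\|\frac{\nabla\theta_j}{\theta_j}\right\|_{L^2(P_j\setminus A)}+\int_A\frac{|\nabla\theta_j|^2}{\theta_j}\right\}, \tag{3.1}$$
where $A$ ranges over measurable sets. This function is concave and nondecreasing. If every $\sqrt{\theta_j}$ is in $H^1(\Omega)$, the choice $A=\{0<\theta_j<\tau\}$ shows that $\omega(s)\to0$ as $s\to0$.

**Theorem 3.2.** *Consider any partition with $\sqrt{\theta_j}\in H^1(\Omega)$ for all $j$. For $g\in L^2(\Omega)$ and $n\ge1$, every run satisfies*
$$G^n\le(1-\alpha)^nG^0+C\omega(n^{-1/2}),\qquad \frac1n\sum_{k=n}^{2n-1}G^k\le(1-\alpha)^nG^0+C\omega(n^{-1}). \tag{3.2}$$
*The constant $C$ depends only on $\Omega$, the partition, $\alpha$ and an upper bound for $\zeta^0$. For Algorithm II with $\alpha=1$, the terms containing $G^0$ are absent, even if $G^0=\infty$.*

For a standard partition, the hypothesis of Theorem 3.2 is equivalent to $\int_0^\delta\vartheta'^2/\vartheta<\infty$. Since $\zeta^0\le2G^0$, we obtain a dichotomy.

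**Corollary 3.1.** *For a standard partition, let $\mathcal E_n$ be the supremum of $J(u^n)-J(u^*)$ over all images and all runs with $G^0\le1$. If all $\sqrt{\theta_j}$ belong to $H^1(\Omega)$, then $\mathcal E_n\to0$. Otherwise $\mathcal E_n=\infty$ for every $n\ge1$.*

The last theorem limits what any profile can achieve.

**Theorem 3.3.** *For every standard partition there is $c>0$ with the following property. For every $n\ge1$ there are $g\in L^\infty(\Omega)$ and $p^0\in K$ with $G^0\le1$ such that every run satisfies*
$$J(u^k)-J(u^*)\ge\tfrac12\|u^k-u^*\|^2\ge c/n,\qquad 0\le k\le n .$$

Theorem 3.2 is proved in Subsection 3.3, and the lower bounds in Section 4.

**Remark 3.1.** Consider a standard partition covered by Theorem 3.2. Let $A$ in (3.1) consist of the points within a small distance $r$ of the interior boundary of $P_j$. Since $\vartheta(t)\le t\vartheta'(t)$ near $0$,
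$$\omega(s)\le C\Big(s+s\|\vartheta'/\vartheta\|_{L^2(r,\delta)}+\int_0^r\vartheta'^2/\vartheta\Big).$$
Take $r=s^{2/(2\gamma-1)}$ for a power $t^\gamma$, and $r=1/(2\log(1/s))$ for $e^{-1/t}$. This gives the last two rows below.

| Profile near $0$ | Uniform bound for the mean gap in (3.2) |
|---|---|
| $ct$ | none (Theorem 3.1) |
| $ct^\gamma$, $\gamma>1$ | $O(n^{-(2\gamma-2)/(2\gamma-1)})$ |
| $ce^{-1/t}$ | $O(n^{-1}\log^{3/2}n)$ |

By Theorem 3.3, the last rate is optimal up to the logarithm, and the exponent in (2.3) cannot be improved. Partitions with regular square roots are familiar from the IMS localization formula [4].

**Remark 3.2.** The images in Theorems 3.1 and 3.3 depend on $n$ and have large amplitude, and $p^0$ is part of the construction. The theorems restrict estimates that, like (2.3), are uniform in the image. They do not assert divergence for a fixed image.

### 3.2. Some lemmas

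Fix an iteration and write $p=p^n$. For a Lipschitz function $\chi\ge0$, put
$$S_\chi(z)=\sup_{\xi\in K}\langle z,\operatorname{div}(\chi(\xi-p))\rangle\in[0,\infty].$$
This is convex in $z$, and subadditive and positively homogeneous in $\chi$. Also $S_1(u^n)=G^n$. If $\beta_i\ge0$ are Lipschitz and $\sum\beta_i\le1$, then $p+\sum\beta_i(\xi_i-p)\in K$ for all $\xi_i\in K$. Hence
$$\sum_iS_{\beta_i\chi}(z)\le S_\chi(z). \tag{3.3}$$
By (2.4) and (2.5),
$$S_{\theta_j}(\hat u_j)\le\Delta_j/2 . \tag{3.4}$$
This says little where $\theta_j$ is small. The next lemma handles that region.

**Lemma 3.1.** *If $0\le\chi\le1$ is Lipschitz, then*
$$S_\chi(\hat u_j)\le S_\chi(z_j)+2\|\nabla\chi\|\,\|v_j\|+2\omega(\|v_j\|).$$

*Proof.* We drop the indices. For $\xi\in K$ and $\tau>0$, let $\xi_\tau=(\hat q+\tau\xi)/(\theta+\tau)\in K$. The field
$$\hat q+\tau\chi(\xi-\xi_\tau)=\hat q+\frac{\tau\chi}{\theta+\tau}(\theta\xi-\hat q)$$
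belongs to $K_j$. So (2.4) gives $\langle\hat u,\operatorname{div}(\chi(\xi-\xi_\tau))\rangle\le0$. With $\rho=\xi_\tau-p$, which satisfies $|\rho|\le2$, it follows that
$$\langle\hat u,\operatorname{div}(\chi(\xi-p))\rangle\le\langle z+v,\operatorname{div}(\chi\rho)\rangle\le S_\chi(z)+2\|\nabla\chi\|\|v\|+\int\chi v\operatorname{div}\rho .$$
Take the divergence of $(\theta+\tau)\rho=e+\tau(\xi-p)$ and put $d=\operatorname{div}(\xi-p)$. Then
$$v\operatorname{div}\rho=\frac{-v^2-v\,\nabla\theta\cdot\rho+\tau vd}{\theta+\tau}\le\frac{2|\nabla\theta||v|-v^2/2}{\theta+\tau}+\frac{\tau d^2}2 .$$
The first term on the right is nonpositive a.e. on $\{\theta=0\}$. Elsewhere it is bounded both by $2|v||\nabla\theta|/\theta$ and by $2|\nabla\theta|^2/\theta$. Thus $\int\chi v\operatorname{div}\rho\le2\omega(\|v\|)+\tau\|d\|^2/2$. Let $\tau\to0$ and take the supremum over $\xi$. $\square$

**Lemma 3.2.** *Under the assumptions of Theorem 3.2, with the convention $0\cdot\infty=0$,*
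$$G^{n+1}\le(1-\alpha)G^n+C\omega(\sqrt{\Delta^n}).$$

*Proof.* Let $\eta_j=\min(1,M\theta_j)$. At each point, at least one $\eta_j$ equals $1$. Write $\epsilon$ for any quantity bounded by $C\omega(\sqrt{\Delta^n})$. By (2.5), the concavity of $\omega$ and $\Delta^n\le\zeta^0$, the quantities $\Delta_j$, $\|v_j\|$ and $\omega(\|v_j\|)$ are of this kind.

Let $0\le\chi\le1$ be a Lipschitz weight determined by the partition and $\alpha$. By (3.3) and (3.4), $S_{\chi\eta_j}(\hat u_j)\le M\Delta_j/2$. Lemma 3.1 with the weight $\chi(1-\eta_j)$ therefore gives
$$S_\chi(\hat u_j)\le S_{\chi(1-\eta_j)}(z_j)+\epsilon . \tag{3.5}$$

For Algorithm I, $u^{n+1}=(1-M\alpha)u^n+\alpha\sum\hat u_j$ and $\sum(1-\eta_j)\le M-1$. Convexity, (3.5) and (3.3) yield
$$S_1(u^{n+1})\le(1-M\alpha)G^n+\alpha(M-1)G^n+\epsilon=(1-\alpha)G^n+\epsilon .$$

For Algorithm II, $z_{j+1}=(1-\alpha)z_j+\alpha\hat u_j$, with $z_1=u^n$ and $z_{M+1}=u^{n+1}$. The same three facts give
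$$S_\chi(z_{j+1})\le S_{\chi(1-\alpha\eta_j)}(z_j)+\epsilon .$$
Apply this for $j=M,\dots,1$. Since $\prod_j(1-\alpha\eta_j)\le1-\alpha$, we again get $S_1(u^{n+1})\le(1-\alpha)G^n+\epsilon$.

In both cases,
$$G^{n+1}-S_1(u^{n+1})=\langle u^{n+1},u^{n+1}-u^n\rangle=\tfrac12\big(\|u^{n+1}-u^n\|^2-\Delta^n\big)\le\tfrac M2\Delta^n$$
whenever $S_1(u^{n+1})$ is finite. This proves the lemma. $\square$

### 3.3. Proof of Theorem 3.2

Iterate Lemma 3.2 up to an index $k\ge n$. The terms with $l<n/2$ are geometrically small, so
$$G^k\le(1-\alpha)^nG^0+\frac Cn+C\sum_{n/2\le l<k}(1-\alpha)^{k-1-l}\omega(\sqrt{\Delta^l}).$$
By (2.3), $\sum_{l\ge n/2}\Delta^l\le2C_*/n$. Taking $k=n$ gives the first estimate. By the Cauchy–Schwarz inequality, the mean of $\sqrt{\Delta^l}$ over $n/2\le l<2n$ is at most $\sqrt{2C_*}/n$. Averaging over $k$ and applying Jensen's inequality gives the second. $\square$

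**Remark 3.3.** One can also avoid the obstruction in Theorem 3.1 by changing the output to $\bar u^n=\sum_j\theta_j\hat u_j$. Since $\sum\nabla\theta_j=0$, every partition satisfies
$$S_1(\bar u^n)\le\sum_j\big(S_{\theta_j}(\hat u_j)+2\|\nabla\theta_j\|\|\hat u_j-u^n\|\big)\le C\sqrt{\Delta^n}.$$
By (2.2), the mean of $J(\bar u^k)-J(u^*)$ over $n\le k<2n$ is then $O(1/n)$.

## 4. THE EXAMPLES

Consider a standard partition, and extend $\vartheta$ by $0$ on the left and by $1$ on the right. After a rigid motion, there are colors $j_1<j_2$ and a rectangle
$$R=I\times(y_-,y_-+H)\Subset\Omega,\qquad I=(x_-,x_+)\supset[0,\delta],$$
on which $\theta_{j_2}=\vartheta(x)$ and $\theta_{j_1}=1-\vartheta(x)$. We put the bottom of $\Omega$ at $y=0$ and take $y_-$ and $H$ to be rational multiples of its height. For a bounded field $\psi\in H(\operatorname{div})$, we write $\psi_2(\cdot,y)$ for its normal trace on a horizontal line. This trace is weak-* continuous in $y$.

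### 4.1. A layered image

Fix $r_1\in(0,\delta)$ such that $\vartheta$ is convex on $[0,r_1]$ and $\vartheta(r_1)\le1/2$. Put $c_*=\pi/4$ and fix $\varepsilon>0$ with $\varepsilon|I|<c_*/16$. For parameters $\sigma>0$ and $0<r<r_0<r_1$ with $\sigma/r_0\ge\varepsilon$, define
$$Z=(r,r_0),\qquad\kappa=\sigma\vartheta'/\vartheta\ \text{ on }Z,\qquad\kappa=\infty\ \text{ on }I\setminus Z .$$
Convexity gives $\vartheta\le x\vartheta'$ on $(0,r_1)$, so $\kappa\ge\varepsilon$.

Let $w\to0$ through values for which $2w$ divides $y_-$, $H$ and the height of $\Omega$. Put $\kappa_w=\min(\kappa,w^{-1/2})$. The lines $y=y_i:=2iw$ cut $\Omega$ into *lanes*. Within $R$, each lane consists of a *lower layer* and an *upper layer*, both of height $w$.

Define $b$ on $R$ to be piecewise linear in $y$, with values
$$1,\quad1-w\kappa_w(x),\quad0,\quad1\qquad\text{at}\qquad y_i,\quad y_i+w,\quad y_i+\tfrac32w,\quad y_{i+1}.$$
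Outside $R$ put $b=1$, except in the first and last lanes, where $b$ falls linearly to zero at the boundary of $\Omega$. Set
$$p^*=(0,b),\qquad u^*=-i/w\ \text{ for }y_i<y<y_{i+1},\qquad g=u^*+\partial_yb .$$
We have $\langle u^*,\operatorname{div}p\rangle=w^{-1}\sum_i\int p_2(x,y_i)\,dx$, which $p^*$ maximizes over $K$. So $p^*$ and $u^*$ are indeed optimal. For $\phi=p-p^*$, formula (2.1) becomes
$$\zeta(p)=\|\operatorname{div}\phi\|^2+\frac2w\sum_i\int|\phi_2(x,y_i)|\,dx . \tag{4.1}$$

In an upper layer, let $Y\in(0,1)$ be the rescaled height and put $b_0=|2Y-1|$. In a lower layer put $b_0=1$. Then
$$b_0-\sqrt w\le b\le b_0\ \text{ on }R,\qquad\int_0^1\sqrt{1-|2Y-1|^2}\,dY=c_* .$$

For $X=(m,\ell)\in L^2(I)^2$, let $E_wX$ equal $m(x)$ in the lower layers, $\ell(x)$ in the upper layers, and zero outside $R$. For $f\in L^2(\Omega)$, let $A_wf$ be the pair of vertical means of $f$ over all lower layers and over all upper layers. Thus
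$$\langle E_wX,f\rangle=\tfrac H2\langle X,A_wf\rangle,\qquad A_wE_wX=X .$$
For a weight $\theta\in\{0,1,\vartheta,1-\vartheta\}$, define the closed convex set
$$\mathcal K_\theta=\{(\mu,V)\in L^2(I)\times H_0^1(I):\ \mu\le\theta\kappa\text{ on }Z,\ \ \mu=0\text{ on }\{\theta=0\},\ \ |V|\le c_*\theta\}.$$
The next two lemmas identify it as the limit of the local constraint. Here $V$ is the horizontal flux through the upper layers, and $\mu$ is the outflow from the lower layers.

**Lemma 4.1.** *Let $0<\tau<1$ and $(\mu,V)\in\mathcal K_\theta$, with $\mu$ and $V'$ bounded and $|V|\le(1-\tau)c_*\theta$. Let $h_w$ be uniformly bounded, supported in the upper layers, and of mean zero on the vertical sections of each layer. Suppose that $\mu$, $V$ and $h_w$ vanish where $\theta<\tau$. Then for small $w$ there is $\psi\in H_0(\operatorname{div};\Omega)$, supported in $\bar R$, such that*
$$|\theta p^*+\psi|\le\theta\ \text{ on }R,\qquad\psi_2(\cdot,y_i)=0\ \text{ for all }i,\qquad\operatorname{div}\psi=E_w(\mu,V'-\mu)+h_w .$$

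*Proof.* Choose $0\le\varphi\in C_c^\infty(0,1)$ of integral one such that $(1-\tau)c_*\varphi<\sqrt{1-b_0^2}$ on its support. Put $\psi_1=V(x)\varphi(Y)$ in the upper layers and $\psi_1=0$ elsewhere. Obtain $\psi_2$ by integrating the required divergence equation upward from $y_i$. It returns to zero at $y_{i+1}$, vanishes where $\theta<\tau$, and satisfies $|\partial_y\psi_2|\le C$.

In a lower layer, $\psi_2\le\theta(1-b)$ because $\mu\le\theta\kappa_w$ for small $w$. The inequality persists in the upper layer, where $1-b$ first rises and then falls with slopes of order $1/w$. Since $\psi_2=O(w)$, also $\theta b+\psi_2\ge-\theta$. This proves the constraint off the support of $\varphi$. On that support, $\psi_1^2+\theta^2b^2\le(1-c)\theta^2$ with $c>0$ independent of $w$, which leaves room for $\psi_2$. $\square$

**Lemma 4.2.** *Let $\theta$ be $1$ or one of the $\theta_j$. Suppose that $\psi=\psi^w\in H_0(\operatorname{div};\Omega)$ satisfies*
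$$|\theta p^*+\psi|\le\theta,\qquad\|\operatorname{div}\psi\|\le C,\qquad\sum_i\int|\psi_2(x,y_i)|\,dx\le Cw. \tag{4.2}$$
*Then the $L^2$ norm of $\psi$ outside the upper layers tends to zero. Every weak limit point of $A_w\operatorname{div}\psi$ has the form $(\mu,V'-\mu)$ with $(\mu,V)\in\mathcal K_\theta$.*

*Proof.* For any horizontal interval $I'$ and $y_i<y<y_{i+1}$, the divergence theorem gives
$$\Big|\int_{I'}\psi_2(x,y)\,dx\Big|\le\int|\psi_2(x,y_i)|\,dx+\int_{\text{lane }i}|\operatorname{div}\psi|+8w=:\epsilon_w(y).$$
By (4.2), $\int\epsilon_w\,dy=O(w)$.

Outside the upper layers and the two boundary lanes, $b\ge1-\sqrt w$. There the constraint gives $\psi_2\le\sqrt w$ and
$$|\psi|^2\le2\sqrt w+2|\psi_2|\le6\sqrt w-2\psi_2 .$$
Each horizontal section of this region consists of at most two intervals, and the boundary lanes have area $O(w)$. Integration proves the first claim.

Let $V_w(x)=\frac2H\int_{y_-}^{y_-+H}\psi_1\,dy$. Pass to a subsequence along which $V_w\rightharpoonup V$ and $A_w\operatorname{div}\psi\rightharpoonup(\mu,\nu)$. The first claim gives $V=0$ outside $I$. Integrating $\operatorname{div}\psi$ vertically and using (4.2), we find that $V$ is in $H^1$ across the whole width of $\Omega$, with $V'=\mu+\nu$ on $I$. Hence $V\in H_0^1(I)$.

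For $I'\subset I$ and $y_-<y<y_-+H$, the inequality $|\int_{I'}(\theta p^*+\psi)\,dx|\le\int_{I'}\theta\,dx$ implies
$$\Big|\int_{I'}\psi_1\,dx\Big|\le\sqrt{1-b_0^2}\int_{I'}\theta\,dx+C\big(\sqrt w+\epsilon_w(y)\big)^{1/2}.$$
Integrating in $y$ yields $|V|\le c_*\theta$.

Finally, consider the first component of $A_w\operatorname{div}\psi$. The contribution of $\partial_x\psi_1$ tends to zero in distributions, by the first claim. The rest is
$$\frac2H\sum_i\big(\psi_2(x,y_i+w)-\psi_2(x,y_i)\big),$$
summed over the $H/(2w)$ lanes meeting $R$. Since $\psi_2(x,y_i+w)\le w\theta\kappa_w$, (4.2) gives $\mu\le\theta\kappa$ on $Z$. Clearly $\mu=0$ on the interval where $\theta=0$. $\square$

### 4.2. The reduced iteration

A *state* is a pair $X=(m,\ell)\in L^2(I)^2$ with $\int_I(m+\ell)=0$. We associate with it $W(x)=\int_{x_-}^x(m+\ell)$. Let $m^0=\ell^0$ be the affine function that decreases from $\varepsilon$ to $-\varepsilon$ on $I$.

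The reduced iteration is defined as follows. Let $X$ correspond to $z_j$, let $X^n$ correspond to $u^n$, and put $\theta=\theta_j|_R$. The state $\hat X$ corresponding to $\hat u_j$ is the element of least norm in the closed convex set
$$\{F-(\mu,V'-\mu):(\mu,V)\in\mathcal K_\theta\},\qquad F=X-\theta X^n-(0,\theta'W^n). \tag{4.3}$$
The states are then combined with the same relaxation as the images. Colors other than $j_1$ and $j_2$ give $\hat X=X$.

Apply Lemma 4.1 with $\theta=1$ and $(\mu,V)=(-m^0,-W^0)$, and let $p^0=p^*+\psi$. Then $u^0-u^*=\ell^0(x)1_R$ and $\langle u^*,\operatorname{div}p^0\rangle=TV(u^*)$. Consequently
$$G^0\le2\,TV(\ell^01_R)\le C_R\,\varepsilon, \tag{4.4}$$
where $C_R$ depends only on $R$.

**Lemma 4.3.** *For each fixed $n$, $\|u^n-u^*-E_wX^n\|\to0$ as $w\to0$, uniformly over all runs from $p^0$.*

*Proof.* Choose an arbitrary run for each $w$, and argue by induction over the local steps. Suppose that $u^n-u^*=E_wX^n+o(1)$ and $z_j-u^*=E_wX+o(1)$ in $L^2$. Put
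$$\phi=p^n-p^*,\qquad\psi=\hat q_j^n-\theta_jp^*,\qquad f=\hat u_j-u^* .$$
We must show that $f=E_w\hat X+o(1)$.

By (4.1) and $\zeta^n\le\zeta^0$, the field $\phi$ satisfies (4.2) with weight $1$. The field $\psi$ satisfies (4.2) with weight $\theta_j$. Indeed, $\operatorname{div}\psi=\operatorname{div}(\theta_j\phi)-v_j$ is bounded in $L^2$. Moreover $|p_j^n-\theta_jp^n|\le1-\theta_j$, so on the interior lines $y=y_i$,
$$(p_j^n+e_j^n-p^*)_2\le\psi_2\le0 .$$
The last bound in (4.2) now follows from (4.1) and $\zeta(p_j^n+e_j^n)\le\zeta^0$.

Let $\bar\phi_i(x)$ be the vertical mean of $\phi_1$ over upper layer $i$. Apply the divergence theorem to the part of each lane to the left of $x$. Using (4.2), Lemma 4.2 and $-\operatorname{div}\phi=E_wX^n+o(1)$, we get
$$\sum_iw\int_I|\bar\phi_i+W^n|\,dx\to0 .$$
The integrands are bounded, so the same holds for their squares. Let $h_w=\theta'(\phi_1-\bar\phi_i)$ in upper layer $i$, and $h_w=0$ elsewhere. The product rule gives
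$$f=z_j-u^*+\operatorname{div}(\theta_j\phi)-\operatorname{div}\psi=E_wF+h_w-\operatorname{div}\psi+o(1). \tag{4.5}$$
Since $A_wh_w=0$, Lemma 4.2 shows that every weak limit point of $A_wf$ lies in the set (4.3). The minimality of $\hat X$ then gives
$$\liminf\,\langle f,E_w\hat X\rangle\ge\tfrac H2\|\hat X\|^2. \tag{4.6}$$

The pairs $(\mu,V)$ that satisfy the assumptions of Lemma 4.1 for some $\tau$ are dense in $\mathcal K_\theta$. To see this, truncate $\mu$ and cut it off where $\theta$ is small. Replace $V$ by $(1-2\tau)(1-2\tau/\theta)_+V$, which tends to $V$ in $H^1$ by dominated convergence, and then interpolate it on a fine mesh.

Given such a pair and any sufficiently small $\tau$, let $\tilde\psi$ be the field of Lemma 4.1 with $h_w1_{\{\theta\ge\tau\}}$ in place of $h_w$. Then $\theta_jp^*+\tilde\psi\in K_j$. On the lines $y=y_i$ we have $\psi_2\le0=\tilde\psi_2$. So this competitor makes the second term of (4.1) no larger than $\hat q_j^n$ does, and by optimality it makes the first term no smaller. By (4.5),
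$$\limsup\|f\|\le\sqrt{H/2}\,\|F-(\mu,V'-\mu)\|+C\|\theta'1_{\{\theta<\tau\}}\| .$$
Letting $\tau\to0$ and using density, we get $\limsup\|f\|^2\le\frac H2\|\hat X\|^2$. Together with (4.6), this proves $\|f-E_w\hat X\|\to0$. $\square$

For a reduced step, write
$$a=m-\hat m,\qquad t=\ell-\hat\ell,\qquad\Phi=W-\hat W,\qquad\text{so that}\quad\Phi'=a+t .$$
Nothing changes where $\theta=0$. Elsewhere the constraints read
$$a\le\theta(m^n+\kappa),\qquad\theta(W^n-c_*)\le\Phi\le\theta(W^n+c_*). \tag{4.7}$$
Varying $a$ and $\Phi$ separately gives two optimality conditions on $\{\theta>0\}$.

- **(O1)** $a=\min\{m-\hat\ell,\ \theta(m^n+\kappa)\}$.
- **(O2)** $\hat\ell$ is nondecreasing on every interval where $\Phi$ is strictly below its upper bound. It is nonincreasing on every interval where $\Phi$ is strictly above its lower bound.

**Lemma 4.4.** *All states of the reduced iteration satisfy $-\varepsilon\le\ell\le m\le\varepsilon$ and $|W|<c_*/8$, and $m=\ell$ outside $Z$. In a step of color $j_1$, $\hat\ell$ is constant on $(x_-,r_1)$.*

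*Proof.* The first assertions hold initially and survive convex combinations. Suppose they hold for $X$ and $X^n$. On $\{\theta>0\}$, the bounds on $\Phi$ in (4.7) are then respectively negative and positive. By (O1), $\hat\ell>\varepsilon$ implies $\Phi'<0$, and $\hat\ell<-\varepsilon$ implies $\Phi'>0$.

On a component of $\{\Phi>0\}$, $\hat\ell$ is nonincreasing by (O2). A value above $\varepsilon$ would make $\Phi$ decrease from zero at the left endpoint. A value below $-\varepsilon$ would make it increase to zero at the right endpoint. Both are impossible. Components of $\{\Phi<0\}$ are treated symmetrically, and $\Phi'=0$ a.e. on $\{\Phi=0\}$. Thus $|\hat\ell|\le\varepsilon$.

By (O1), $\hat\ell\le\hat m\le\max(\hat\ell,m)$, with $\hat m=\hat\ell$ outside $Z$. Hence $|\hat W|\le2\varepsilon|I|<c_*/8$ and $|\Phi|<c_*/4$. For color $j_1$ we have $\theta\ge1/2$ on $(x_-,r_1)$. Neither bound on $\Phi$ is attained there, so $\hat\ell$ is constant by (O2). $\square$

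**Lemma 4.5.** *For each $n$ there are $\Phi_0>0$ and $\bar r>0$, independent of $\sigma$ and $r$, such that $r_0\le\bar r$ implies $\Phi(r_1)\ge\Phi_0$ in each of the first $n$ steps of color $j_2$.*

*Proof.* First consider the reduced iteration with $Z=\emptyset$, in which $m=\ell=W'/2$. We claim that every $W$ is concave and positive on $I$. This holds for $W^0$. Suppose it holds before a step. By (O2), $\Phi$ is concave wherever it is below its upper bound, so it cannot be negative. By (O2) again, $\hat W$ is concave on $\{\theta>0\}$. It lies below $W$ there and equals $W$ elsewhere. Hence it is concave and positive on $I$.

Suppose that $\Phi(r_1)=0$ in a step of color $j_2$. Near each of its zeros in $(0,x_+)$, the function $\Phi$ is concave and nonnegative, and so vanishes identically. Thus $\Phi\equiv0$, and (O2) shows that $W$ is affine on $[0,x_+]$. This excludes $W=W^0$. Otherwise $W$ is a convex combination of concave functions in which an output $\hat W$ of color $j_1$ has positive weight. That output is then affine on $[0,x_+]$, and by Lemma 4.4 also on $[x_-,r_1]$. So it is zero, a contradiction. Let $2\Phi_0>0$ be the least of the first $n$ values of $\Phi(r_1)$.

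Now take $Z=(r,r_0)$. Since $2\hat\ell=\hat W'-(\hat m-\hat\ell)$, variation of $V$ in (4.3) shows that $\hat W'$ is the $L^2$ projection of $\hat m-\hat\ell$ onto
$$(W-\theta W^n)'+\{V':V\in H_0^1(I),\ |V|\le c_*\theta\}.$$
A projection is Lipschitz in its argument and in translations of the set. Also $\|\hat m-\hat\ell\|\le2\varepsilon\sqrt{r_0}$ by Lemma 4.4. During the first $n$ iterations, all the functions $W$ therefore differ from those for $Z=\emptyset$ by at most $C_n\sqrt{r_0}$ in $H^1(I)$. The lemma follows. $\square$

### 4.3. Proof of Theorem 3.1

Take $\varepsilon$ so small that (4.4) gives $G^0\le1/L$. With $\Phi_0$ and $\bar r$ from Lemma 4.5, put
$$\sigma=\min\Big\{\frac1{20},\ \frac{\Phi_0}{16r_1\|\vartheta'\|_\infty}\Big\}.$$
Choose $r_0<\min(\bar r,r_1)$ with $\sigma/r_0\ge\varepsilon$ and $\vartheta(r_0)\le\Phi_0/2$. The parameter $r$ remains free.

**Step I.** Consider one of the first $n$ steps of color $j_2$, and assume that $\ell$ is nonincreasing on $(0,r_1)$. We prove that
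$$t\ge4\sigma\vartheta'\quad\text{a.e. on }(0,r_0). \tag{4.8}$$
Let $U=\vartheta(W^k+c_*)$ be the upper bound in (4.7), where $k$ is the current iteration. By Lemma 4.4 and $\vartheta\le x\vartheta'$,
$$U\le\tfrac9{10}\vartheta,\qquad U'\ge\tfrac34c_*\vartheta'>\tfrac12\vartheta'\qquad\text{on }(0,r_1).$$
On $Z$ we have $a\le2\vartheta\kappa=2\sigma\vartheta'\le\vartheta'/10$, and outside $Z$ we have $a=t$. Hence
$$t\le\vartheta'/5\quad\Longrightarrow\quad\Phi'<U'. \tag{4.9}$$

Let $x_*$ be the last point of $[0,r_1]$ at which $\Phi=U$. It exists because both functions vanish at $0$. We claim that $t>\vartheta'/5$ a.e. on $(0,x_*)$. On the contact set $\{\Phi=U\}$ this follows from (4.9), since $\Phi'=U'$ a.e. there. On a complementary interval, $t$ is nonincreasing by (O2), while $\vartheta'$ is nondecreasing. If $t\le\vartheta'/5$ at one point of that interval, then $U-\Phi$ increases up to its right endpoint. This is impossible, because that endpoint is a contact point.

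On $(x_*,r_1)$ the function $t$ is again nonincreasing. So for $x_*<x<r_0$,
$$\Phi_0\le\Phi(r_1)\le U(x)+\tfrac1{10}\vartheta(r_0)+2r_1t(x)_+\le\tfrac12\Phi_0+2r_1t(x)_+ .$$
Thus $t(x)\ge\Phi_0/(4r_1)$. By the choice of $\sigma$, this proves (4.8).

**Step II.** We verify the monotonicity assumed in Step I, by induction. On $(0,\max(x_*,r_0))$ we have shown that $t>0$, and $a\ge0$ there by (O1). So $\Phi$ increases on this interval. On the rest of $(0,r_1)$, it is concave with positive endpoint values. Therefore $\Phi>0$ on $(0,r_1)$, and $\hat\ell$ is nonincreasing there by (O2). The same holds for $\ell^0$, for the outputs of color $j_1$ by Lemma 4.4, and for convex combinations.

**Step III.** By (4.8), the output of each of these steps satisfies
$$\hat m-\hat\ell=(m-\ell)+t-a\ge2\sigma\vartheta'\quad\text{on }Z .$$
In both algorithms, the next iterate is a convex combination of states with $m\ge\ell$, and this output has weight $\alpha$ in it. For Algorithm II we use $j_1<j_2$ here. Hence
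$$m^k-\ell^k\ge2\alpha\sigma\vartheta'\quad\text{on }Z,\qquad1\le k\le n .$$
Let $\psi$ be the field of Lemma 4.1 for $\theta=1$ and $(\mu,V)=(\kappa1_Z,0)$. Then $p^*+\psi\in K$ and $\langle u^*,\operatorname{div}\psi\rangle=0$. By (2.2) with $p=p^*$,
$$J(u^k)-J(u^*)\ge TV(u^k)-\langle u^k,\operatorname{div}p^*\rangle\ge\langle u^k-u^*,\operatorname{div}\psi\rangle .$$
By Lemma 4.3, as $w\to0$ the right side converges, uniformly over runs, to
$$\frac H2\int_Z\kappa\,(m^k-\ell^k)\ \ge\ H\alpha\sigma^2\int_r^{r_0}\frac{\vartheta'^2}{\vartheta}.$$
Choose $r$ so that this exceeds $L$, and then take $w$ sufficiently small. $\square$

### 4.4. Proof of Theorem 3.3

We use a different image. Let $N$ be even, put $y_i=y_-+iH/(N+1)$ for $0\le i\le N$, and let $h>0$ be small. Call the strip $y_i<y<y_i+3h$ *wall $i$*. Its *opening* $O_i$ is $(x_-,0)$ for odd $i$ and $(\delta,x_+)$ for even $i$.

For $x\notin O_i$, let $b$ be piecewise linear in $y$ across wall $i$, with values $0,1,-1,0$ at $y_i,\ y_i+h,\ y_i+2h,\ y_i+3h$. Put $b=0$ elsewhere. Take $p^*=(0,b)$ and $g=\operatorname{div}p^*$, so that $u^*=0$. Define
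$$F_i(u)=\int_{\{y<y_i+h\}}u,\qquad\Lambda(u)=\sum_{i=1}^NF_i(u).$$

**Step I.** Let $p\in K$ satisfy $D(p)\le1$, and put $\phi=p-p^*$. On either horizontal interval $I'$ complementary to $O_i$,
$$\int_{I'}\phi_2(x,y_i+h)\,dx\le0\le\int_{I'}\phi_2(x,y_i+2h)\,dx .$$
By the divergence theorem these integrals differ by $O(\sqrt h)$, so both are $O(\sqrt h)$.

Suppose that $D(p^0)\le1$, and apply this to $p_j^k$ and $p_j^k+e_j^k$. It gives $F_i(v_j)=O(\sqrt h)$ whenever $\theta_j$ vanishes on the opening of wall $i$. Each color vanishes on all the openings of at least one parity. For $i$ of the other parity, compare $F_i(v_j)$ with $F_{i-1}(v_j)$. Summing over $i$ gives
$$|\Lambda(v_j)|\le\|v_j\|_{L^1}+CN\sqrt h .$$
By (2.5) and the Cauchy–Schwarz inequality, for $k\le n$,
$$|\Lambda(u^k)-\Lambda(u^0)|\le\sqrt{Mn|\Omega|}\,\|u^0\|+CnN\sqrt h . \tag{4.10}$$

**Step II.** Let $f_i=\varepsilon\min(i,N-i)/N^2$. We construct a field $\phi$ supported in $\bar R$. In wall $i$, put $\phi=(0,-f_i1_{O_i}/|O_i|)$. Between walls $i$ and $i+1$, which are a distance $d=H/(N+1)-3h$ apart, interpolate $\phi_2$ linearly in $y$. For $x\in I$, set there
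$$u^0=\frac{f_{i+1}-f_i}{d\,|I|},\qquad\phi_1=-\int_{x_-}^x(u^0+\partial_y\phi_2)\,dx' .$$
Then $\phi_1$ vanishes at $x_+$. Extending by zero, we obtain $\phi\in H_0(\operatorname{div};\Omega)$ with $u^0=-\operatorname{div}\phi$ and
$$|\phi|\le C\varepsilon,\qquad|u^0|\le C\varepsilon/N,\qquad TV(u^0)\le C\varepsilon,\qquad\Lambda(u^0)=\sum_if_i=\varepsilon/4 .$$
The field $\phi$ vanishes wherever $p^*\ne0$. For a small $\varepsilon$ independent of $N$, we therefore have $p^0=p^*+\phi\in K$, $D(p^0)\le1$ and $G^0\le2TV(u^0)\le1$.

Let $N$ be the first even integer above a large fixed multiple of $\sqrt n$, and then take $h$ small. By (4.10), $\Lambda(u^k)\ge\varepsilon/8$ for $k\le n$. Since $|\Lambda(u)|\le N|\Omega|^{1/2}\|u\|$, we obtain $\|u^k-u^*\|\ge c'/\sqrt n$. The remaining inequality is (2.2) with $p=p^*$. $\square$

## 5. CONCLUSION

As a uniform estimate, the rate $O(n^{-1/2})$ of [3] is optimal for every standard partition. It extends to a uniform estimate in the ROF energy exactly when $\sqrt{\theta_j}\in H^1$, a condition that the piecewise linear partition misses by a logarithm. An exponentially flat partition attains the optimal mean rate up to a factor $\log^{3/2}n$. We have not determined the optimal rate for the last iterate or for power profiles. It also remains open whether, with the linear profile, $J(u^n)\to J(u^*)$ for each fixed image with finite initial gap.
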